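# Minimax Off-Policy Estimation of the Variance and Distribution of Individual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that is good on average can be bad for many of the people it is applied to. We ask how well this variation can be learned when each of $n$ individuals has their own partially observed environment and contributes one off-policy trajectory of length $T$. We assume only that importance ratios are at most $K$ and that each environment forgets its state at a geometric rate $\alpha$. Let $p=1/(2+\log_{1/\alpha}K)$. We show that, once $T$ exceeds a power of $\log n$, the variance of the individual policy values, or of the individual treatment effects, has the same minimax rate as their mean, $n^{-1/2}+(nT)^{-p}$. For their whole distribution, the minimax Wasserstein error for every $n$ and $T$ is of order
$$n^{-1/2}+\frac1m\Big(\frac mT\Big)^{p},\qquad m=\min\{T,\log(en)\}.$$
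Both rates are attained by confidence sets with guaranteed coverage. We also show that the variance of returns needs only polynomially many trajectories, uniformly in the horizon, whereas their conditional value at risk can need exponentially many.

## 1 Introduction

Before a new insulin controller or recommender is deployed, its designers need to know how much its outcomes will vary. Chandak, Shankar and Thomas (2021) formulated this as high-confidence off-policy variance estimation. They gave an unbiased estimator, based on double sampling and coupled-decision importance sampling, and intervals with guaranteed coverage. The error of their estimator grows exponentially with the horizon. They also suggested, without proof, that the variance may need less data than the return distribution.

In such applications each trajectory belongs to a different person. Over a long deployment the luck of single steps averages out, and the variation that remains is variation between people. It determines who is harmed by a switch of policy and how much personalization could gain.

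This component is hard to measure. Each person is seen once, under the wrong policy, and actions have lasting effects. An estimate of one person's value is therefore both noisy and biased, and the spread of such estimates is not the spread of the values.

Two boundary cases are understood. For a single environment, Hu and Wager (2023) showed that the minimax error for the value is $T^{-p}$. For a population of coins, with no states or actions, the distribution of the biases can be learned to accuracy $1/T$ when $T\lesssim\log n$, and $1/\sqrt{T\log n}$ for moderately larger $T$ (Tian, Kong and Valiant 2017; Vinayak et al. 2019).

We solve the problem that has both difficulties. The main tool is an estimator of powers of one individual's value from that individual's trajectory. It limits the total length of the importance-sampling windows in a product, instead of limiting each window separately.

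**Advantages:** (a) The estimators use only rewards and importance ratios, and no bound depends on the size of the state space. (b) Different individuals' environments need not be related. (c) The results cover individual effects as well as values. (d) The rates have matching lower bounds.

**Limitations:** (a) The behavior probabilities and a bound on the forgetting rate must be known. (b) Logarithmic gaps remain in one second-order term for the variance, and in the horizon-uniform rate for returns. (c) The constants are not optimized, and we report no experiments.

## 2 Background and Problem Statement

An *environment* $M$ consists of a standard Borel state space, an initial law, a finite action set, and a time-homogeneous kernel that generates a reward $R_t\in[0,1]$ and a state $S_{t+1}$ from $(S_t,A_t)$. The state may be hidden. The behavior policy $\beta$ and the evaluation policies $\pi,\pi'$ are stationary and depend on an observed part of the state.

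Environments $M_1,\dots,M_n$ are drawn independently from an unknown *population*, and each is run under $\beta$ for steps $t=1,\dots,T$. Write $\rho_t=\pi(A_t|S_t)/\beta(A_t|S_t)$, and let $P_\pi$ be the state transition kernel under $\pi$.

**Assumption 1 (overlap).** For some $K>1$, we have $\pi\le K\beta$ and $\pi'\le K\beta$.

**Assumption 2 (forgetting).** For some $B\ge1$ and $\alpha\in(0,1)$, every environment satisfies
$$\mathrm{TV}\big(P_\pi^k(s,\cdot),P_\pi^k(s',\cdot)\big)\le B\alpha^k\qquad\text{for all } s,s',k,$$
and the same holds for $\pi'$.

Forgetting holds only within an individual. The environment itself persists, so the population as a whole does not mix. Put
$$\kappa=\frac{\log K}{\log(1/\alpha)},\qquad p=\frac1{2+\kappa},\qquad q=\frac{\alpha^2}K,\qquad\text{so that }\alpha=q^{p}.$$
Constants $c,C,C_0,\dots$ are positive and depend only on $(\alpha,B,K)$. Unnumbered ones may change between lines.

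Let $\theta^\pi(M)$ be the stationary mean reward of $\pi$ in $M$. For a fixed $\iota\in\{0,1\}$, define
$$\theta=\theta^\pi(M)-\iota\,\theta^{\pi'}(M)\in[-1,1].$$
This is the *individual value* when $\iota=0$ and the *individual effect* when $\iota=1$.

**Variance problem.** Estimate $v=\mathbb V[\theta]$, and bound it with confidence $1-\delta$.

**Distribution problem.** Do the same for the law $\nu$ of $\theta$, in the Wasserstein distance $\mathsf W_1$.

A bound in $\mathsf W_1$ controls all Lipschitz risks at once. We use two examples. The first is CVaR, which here means the average of the lower half of a distribution. The second, for $\iota=1$, is the *mean harm* $\mathbb E[\max(-\theta,0)]$. It equals the gain over $\pi$ from giving each person the better of the two policies.

## 3 Naïve Methods

Forgetting suggests reweighting only the last $w$ actions, as in Guo, Thomas and Brunskill (2017) and Hu and Wager (2023). Define
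$$W_{t,w}=\prod_{i=t-w+1}^t\rho_i,\qquad Y_{t,w}=(W_{t,w}-\iota W'_{t,w})R_t,$$
where $W'$ uses $\pi'$. Let $\mathcal F_t$ be generated by $M$, the first $t$ steps, and $S_{t+1}$. All proofs are in the appendix.

**Property 1.** Let $w\ge1$, and let $X$ be the average of $Y_{t,w}$ over $\ell$ consecutive steps whose windows all begin after step $t_0$. Conditionally on $\mathcal F_{t_0}$,
$$|\mathbb EX-\theta|\le C\alpha^w,\qquad \|X-\theta\|_2\le C\big(\alpha^w+K^{w/2}\ell^{-1/2}\big).$$

The following rough calculations are motivation only. The sample variance of such averages includes their noise, of size $K^w/T$, so its bias does not shrink with $n$.

Double sampling avoids this by multiplying averages from two separate parts of a trajectory. The product has noise of size $K^w/T$, but its bias is still $\alpha^w$. Balancing the two over $n$ individuals gives $(T\sqrt n)^{-1/(1+\kappa)}$. The exponent of $n$ has fallen from $1/(2+\kappa)$ to $1/(2+2\kappa)$.

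The loss comes from using a long window in both factors at once. That combination produces the most noise and removes the least bias.

## 4 Off-Policy Estimation of Individual Variance

The assumptions imply that the behavior chain also forgets. There is an integer $g\ge1$, depending only on $(\alpha,B,K)$, such that any two rows of $P_\beta^g$ are within $\alpha$ in total variation (Appendix A).

Fix $\ell\ge1$. Let $k$ be the least positive integer with $q^k\le1/\ell$, and put $h=\alpha^k$. Then
$$h\le\ell^{-p},\qquad K^{k/2}\ell^{-1/2}\le Ch,\qquad k\le C\ell.\tag{1}$$
A *block of level* $j\ge0$ is a stretch of $g(k+j)+\ell$ steps. Its *statistic* is the average of $Y_{t,k+j}$ over its last $\ell$ steps.

Fix a time $t_0$ and an $\mathcal F_{t_0}$-measurable center $x\in[-1,1]$. For $\mathbf j=(j_1,\dots,j_d)$, lay out consecutive blocks of these levels starting at step $t_0+1$. If their statistics are $X_1,\dots,X_d$, put
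$$U_{\mathbf j}=\prod_{i=1}^d\frac{X_i-x}{h}.$$
Every $U_{\mathbf j}$ is computed from the same trajectory. Write $|\mathbf j|=\sum_i j_i$. For a budget $J\ge0$, define $V_0=1$ and
$$V_d=\sum_{|\mathbf j|\le J}\ \sum_{\mathbf e\in\{0,1\}^d,\ \mathbf e\le\mathbf j}(-1)^{|\mathbf e|}U_{\mathbf j-\mathbf e}.$$
This is Smolyak's (1963) sparse-grid rule, applied to window lengths. It uses at most $d(\ell+gk)+gJ$ steps. For $d=2$ it reduces to
$$V_2=\sum_{|\mathbf j|=J}U_{\mathbf j}-\sum_{|\mathbf j|=J-1}U_{\mathbf j}.\tag{2}$$

**Theorem 1.** Let $y=(\theta-x)/h$. Conditionally on $\mathcal F_{t_0}$, for every $d$,
$$|\mathbb EV_d-y^d|\le\alpha^{J/2}(|y|+C)^d,\qquad\|V_d\|_2\le(2\sqrt K)^J4^d(|y|+C)^d.$$
For $d=2$, moreover,
$$|\mathbb EV_2-y^2|\le C(|y|+J+1)\alpha^J,\qquad\|V_2-y^2\|_2\le C(|y|+J+1)K^{J/2}.$$

The square thus has the same exponential trade-off between bias and noise as the first power.

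To estimate $v$, take $\ell$ to be a small constant fraction of $T$, and let $J$ be the least integer with $q^J\le1/n$.

**Algorithm 1.**

1. For each of the first $\lfloor n/2\rfloor$ individuals, compute the statistic of one level-$J$ block. Let $x$ be their average, clipped to $[-1,1]$.
2. Return the average $\hat v$ of $h^2V_2$, with center $x$, over the remaining individuals.

Define
$$r_1=n^{-1/2}+(nT)^{-p},\qquad r_2=n^{-1}+\log(en)\,(nT^2)^{-p}.$$

**Theorem 2.** If $n\ge2$ and $T\ge C_0\log(en)$, then $\mathbb E|\hat v-v|\le C(r_1\sqrt v+r_2)$.

**Remark 1.** If also $T\ge\log^{2+\kappa}(en)$, the error is $O(r_1)$, which is the minimax rate for the mean $\mathbb E\theta$. At $v=0$ the error is $O(r_2)$. This gives an off-policy analysis-of-variance test that detects any $v\ge Cr_2$.

## 5 Estimation of the Whole Distribution

To estimate $\mathbb Ef(\theta)$ for a Lipschitz $f$, we locate each individual roughly and then correct the location with a polynomial.

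**Algorithm 2** (degree $D$).

1. For individual $i$, compute the statistics of $2D+1$ consecutive level-0 blocks. Let $x_i$ be the point of $h\mathbb Z\cap[-1,1]$ nearest to their median.
2. On the following steps, compute $V_{i,0},\dots,V_{i,D}$ with center $x_i$.
3. For each 1-Lipschitz $f$, approximate $y\mapsto(f(x+hy)-f(x))/h$ by a polynomial $\sum_{d\le D}c_d(f,x)y^d$, and put
$$\hat E(f)=\frac1n\sum_{i=1}^n\Big(f(x_i)+h\sum_{d=0}^Dc_d(f,x_i)V_{i,d}\Big).$$
4. Return a law $\hat\nu$ that minimizes $\sup_f|\int f\,d\hat\nu-\hat E(f)|$ over a finite $1/n$-net of the laws on $[-1,1]$.

Let $m=\min\{T,\log(en)\}$ and
$$r_3=n^{-1/2}+\frac1m\Big(\frac mT\Big)^p.$$
Appendix C specifies the polynomials and takes $D\asymp J\asymp m$ and $\ell\asymp T/m$.

**Theorem 3.** For all $n,T\ge1$, $\ \mathbb E\,\mathsf W_1(\hat\nu,\nu)\le Cr_3$.

Each of about $m$ blocks locates an individual to within $(m/T)^p$. Multiplying the blocks improves the resolution by a full factor of $m$. It also inflates the noise by $C^m$, which averaging over the population absorbs.

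**Remark 2.** Formally setting $\kappa=0$ recovers both rates for populations of coins. For $\kappa>0$ and $T\ge\log(en)$, pooling individuals gains the factor $(\log n)^{(1+\kappa)/(2+\kappa)}$. This is more than the factor $\sqrt{\log n}$ that it gains for coins.

## 6 The Variance of Returns at Every Horizon

The same budget applies to the estimand of Chandak et al. Let $G=\sum_t\gamma_tR_t$, where the weights are nonnegative and sum to one. This covers averages and normalized discounted returns. Let $\sigma^2(\pi)$ be the variance of $G$ when $\pi$ is run on a random individual.

Put $\Delta_{t,j}=W_{t,j}-W_{t,j-1}$, with $W_{t,0}=1$ and $W_{t,-1}=0$. For $s<t$, coupled-decision importance sampling gives $R_sR_t$ the weight
$$\rho_1\cdots\rho_t=\sum_{j=0}^{s}\sum_{l=0}^{t-s}\Delta_{s,j}\Delta_{t,l}.\tag{3}$$
We keep only the terms with $j+l\le J$, for $J$ as in Algorithm 1. We weight $R_t$ and $R_t^2$ by $W_{t,\min(t,J)}$. Averaging over individuals gives estimates of $\mathbb E_\pi G^2$ and $\mathbb E_\pi G$. Let $\hat\sigma^2$ be the first minus the square of the second, after clipping the second to $[0,1]$.

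**Theorem 4.** For all $n$, $T$ and weights, $\ \mathbb E|\hat\sigma^2-\sigma^2(\pi)|\le C\log(en)\,n^{-p}$.

## 7 High-Confidence Bounds

Split the individuals into $N=\lceil8\log(1/\delta)\rceil$ groups of size $n'=\lfloor n/N\rfloor\ge2$, and run an estimator on each group. A group *accepts* a candidate value of $v$, $\nu$ or $\sigma^2(\pi)$ if the candidate's distance to the group's estimate is at most four times the bound of Theorem 2, 3 or 4. That bound is evaluated at $n'$ and at the candidate. Let $\mathcal C$ be the set of candidates accepted by more than half of the groups.

**Theorem 5 (guaranteed coverage).** Under the conditions of the corresponding theorem, the following holds with probability at least $1-\delta$. The set $\mathcal C$ contains the truth, and its diameter is at most a constant times that theorem's bound at sample size $n'$.

## 8 Lower Bounds

The *minimax error* is the least worst-case expected error under Assumptions 1 and 2. Estimators may use the policies and all observations, actions and rewards.

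**Theorem 6.** For every $\alpha,B,K$, either value of $\iota$, and all $n,T\ge1$:

(a) If $n^{-1}+(nT^2)^{-p}\le v_0\le1$, the minimax error for $v$ over populations with $v\le v_0$ is at least
$$c\big(r_1\sqrt{v_0}+n^{-1}+(nT^2)^{-p}\big).$$
Over all populations, the minimax errors for $v$ and for $\mathbb E\theta$ are at least $cr_1$.

(b) The minimax errors for $\nu$, for its CVaR, and (when $\iota=1$) for the mean harm are at least $cr_3$.

(c) For each $n$ there is a horizon at which, with uniform weights, the minimax error for $\sigma^2(\pi)$ is at least $c\,(n\log(en))^{-p}$.

**Corollary 7.** Let $G$ be the average reward over $T$ steps under $\pi$.

(a) If $T\ge C\log^{2+2/\kappa}(en)$, the minimax errors for the law of $G$ and for its CVaR are of order $r_3$.

(b) Let $\varepsilon$ be small. At every horizon, $C(\varepsilon^{-1}\log(1/\varepsilon))^{2+\kappa}$ trajectories suffice to estimate the variance of $G$ with expected error $\varepsilon$. At $T=\lceil\varepsilon^{-2}\rceil$, estimating its CVaR with expected error $\varepsilon$ requires
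$$n\ge\exp\big(c\,\varepsilon^{-\kappa/(1+\kappa)}\big).$$

Part (b) confirms, in this model, the suggestion that the variance needs less data than the distribution.

## 9 Related Work

Chandak, Niekum et al. (2021) and Huang et al. (2022) extended off-policy bounds from the variance to the return distribution. Both use products of ratios along the trajectory. Marginalized importance sampling avoids those products for the mean (Liu et al. 2018; Xie, Ma and Wang 2019; Kallus and Uehara 2022), but it needs an observed Markov state with shared dynamics. Bian et al. (2025) evaluate policies for heterogeneous individuals under a latent factor model. In tabular problems with a generative model, the return distribution is essentially no harder to learn than the mean (Rowland et al. 2024), in contrast to Corollary 7.

The closest work on the sequential side is Hu and Wager (2023). The exponent $p$ is theirs, Property 1 is a version of their upper bound, and our hard environment adapts their hidden counter. They do not consider variation between environments.

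The closest work on the population side is Tian et al. (2017) and Vinayak et al. (2019). There, the tosses of each coin are independent, and low powers of its bias have exactly unbiased estimators. Okui and Yanagi (2019) study the distribution of individual means in dependent panels, with jackknife bias correction and no change of policy.

The variance of individual effects is not identified in a one-step experiment (Aronow, Green and Lee 2014). Counterfactual transitions in an MDP are likewise only partially identified (Lally, Kazemi and Paoletti 2026). Long-run effects avoid this obstacle because each person experiences stretches of both policies.

We borrow several techniques. Sparse truncation of products appears in multi-index Monte Carlo (Haji-Ali, Nobile and Tempone 2016) and in higher-order influence functions (Robins et al. 2008). Localizing before polynomial approximation follows Han, Jiao and Weissman (2018). Moment-matching lower bounds follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new ingredient is Theorem 1, in which a single budget controls both the off-policy bias and the dependence between blocks of one trajectory.

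## 10 Conclusion

One off-policy trajectory per person is enough to learn how a policy's value or effect varies between people. Under overlap and forgetting, the variance is as easy to learn as the mean. The distribution is much harder: beyond the sampling term $n^{-1/2}$, its error falls polynomially in the length of the study but only logarithmically in its size. A study aimed at tail risks should therefore favor longer follow-up over more participants. Practical constants and the remaining logarithmic factors are open.

# Appendix

## A: Proofs for the Block Estimators

By Assumption 2, $P_\pi$ has a unique invariant law $\mu_\pi$, and $\mathrm{TV}(P_\pi^k(s,\cdot),\mu_\pi)\le B\alpha^k$. By Assumption 1, given $\mathcal F_{t-1}$, the ratio $\rho_t$ has mean one and second moment at most $K$.

**Existence of $g$.** Choose $k_1$ with $B\alpha^{k_1}\le1/2$. Overlap gives $P_\beta^{k_1}\ge K^{-k_1}P_\pi^{k_1}$. Hence any two rows of $P_\beta^{k_1}$ are within $1-K^{-k_1}/2$ in total variation. This coefficient is submultiplicative, so a suitable multiple of $k_1$ serves as $g$. In particular $P_\beta$ has a unique invariant law $\mu_\beta$.

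**Proof of Property 1.** By the triangle inequality it suffices to treat $\iota=0$. For $0\le i\le w$, put $Z_{t,i}=\mathbb E[Y_{t,w}\mid\mathcal F_{t-w+i}]$.

The variable $Z_{t,0}$ is the expected reward at step $t$ when $\pi$ is followed from $S_{t-w+1}$. So $|Z_{t,0}-\theta|\le B\alpha^{w-1}$, which proves the first claim.

Next, $0\le Z_{t,i}\le\rho_{t-w+1}\cdots\rho_{t-w+i}$, so $\mathbb EZ_{t,i}^2\le K^i$. For fixed $i$, the variables $Z_{t,i}-Z_{t,i-1}$ are martingale differences in $t$. Their average therefore has norm at most $K^{i/2}\ell^{-1/2}$. Since $Y_{t,w}=Z_{t,w}$, summing over $1\le i\le w$ proves the second claim. ∎

By (1), the statistic $X$ of a level-$j$ block satisfies
$$\|(X-\theta)/h\|_2\le CK^{j/2},\tag{4}$$
conditionally on everything before the block.

**Proof of Theorem 1.** Fix $M$ and $x$. For a level-$j$ block, let $S_{\rm start}$ be its first state and $S_{\rm end}$ the state after its last step. On bounded functions with the supremum norm, define
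$$(\mathcal A_jf)(s)=\mathbb E\Big[\frac{X-x}{h}f(S_{\rm end})\ \Big|\ S_{\rm start}=s\Big].$$
By the Markov property, $\mathbb EU_{\mathbf j}=(\mathcal A_{j_1}\cdots\mathcal A_{j_d}1)(S_{t_0+1})$.

*The operators converge geometrically.* Consider the step $t$ that is followed by $u\in\{0,\dots,\ell-1\}$ further steps of the block. Let $\phi_u(s)$ be the expectation of $R\cdot(P_\beta^uf)(S')$ over one step $(R,S')$ of $\pi$ from $s$. This function does not depend on $j$, and $\|\phi_u\|\le\|f\|$. A change of measure gives
$$\mathbb E[W_{t,k+j}R_tf(S_{\rm end})\mid S_{\rm start}=s]=(P_\beta^{b}P_\pi^{k+j-1}\phi_u)(s)$$
for some $b\ge0$. This is within $2B\alpha^{k+j-1}\|f\|$ of $\mu_\pi\phi_u$. The same holds for $\pi'$, with functions $\phi'_u$.

The block has at least $g(k+j)$ steps, so $\mathbb E[f(S_{\rm end})\mid S_{\rm start}=s]$ is within $2\alpha^{k+j}\|f\|$ of $\mu_\beta f$. Dividing by $h=\alpha^k$ gives $\|\mathcal A_j-\mathcal A_\infty\|\le C\alpha^j$, where $\mathcal A_\infty f$ is the constant function
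$$\frac1h\Big(\frac1\ell\sum_{u=0}^{\ell-1}(\mu_\pi\phi_u-\iota\,\mu_{\pi'}\phi'_u)-x\,\mu_\beta f\Big).$$
In particular $\mathcal A_\infty1=y$, and so $\mathcal A_\infty^d1=y^d$.

*Bias.* Put $\mathcal D_0=\mathcal A_0$ and $\mathcal D_j=\mathcal A_j-\mathcal A_{j-1}$ for $j\ge1$. Then $\|\mathcal D_0\|\le|y|+C$ by (4), and $\|\mathcal D_j\|\le C\alpha^j$ for $j\ge1$. By the definition of $V_d$,
$$\mathbb EV_d=\sum_{|\mathbf j|\le J}(\mathcal D_{j_1}\cdots\mathcal D_{j_d}1)(S_{t_0+1}).$$
The unrestricted sum converges absolutely to $\mathcal A_\infty^d1=y^d$. Therefore
$$|\mathbb EV_d-y^d|\le\sum_{|\mathbf j|>J}\prod_i\|\mathcal D_{j_i}\|\le\alpha^{J/2}\Big(\sum_{j\ge0}\alpha^{-j/2}\|\mathcal D_j\|\Big)^d\le\alpha^{J/2}(|y|+C)^d.$$
For $d=2$ we bound the first sum directly. The terms with a zero index contribute at most $C(|y|+1)\alpha^J$. The others contribute at most $C\sum_{i>J}i\alpha^i\le C(J+1)\alpha^J$.

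*Noise.* Applying (4) block by block gives $\|U_{\mathbf j}\|_2\le(|y|+C)^dK^{|\mathbf j|/2}$. The definition of $V_d$ has at most $2^d\binom{J+d}{d}\le2^J4^d$ terms, which gives the general bound.

For $d=2$, write $U_{\mathbf j}=(y+\eta_1)(y+\eta_2)$ with $\eta_i=(X_i-\theta)/h$. By (4),
$$\|U_{\mathbf j}-y^2\|_2\le C\big(|y|K^{j_1/2}+|y|K^{j_2/2}+K^{|\mathbf j|/2}\big).$$
The coefficients in (2) sum to one. Summing this bound over the $2J+1$ terms of (2) gives $\|V_2-y^2\|_2\le C(|y|+J+1)K^{J/2}$. ∎

## B: Proof for the Variance Estimator

**Proof of Theorem 2.** The choice of $J$ gives
$$J\le C\log(en),\qquad\alpha^J\le n^{-p},\qquad K^{J/2}n^{-1/2}\le C\alpha^J.\tag{5}$$
By (1), we can take $\ell=\lfloor cT\rfloor$ with $2(\ell+gk)\le T/2$. For large $C_0$ we have $\ell\ge1$ and $gJ\le T/2$, so the blocks fit. Also $h\le CT^{-p}$.

By Property 1, the average in step 1 has bias at most $Ch\alpha^J$ and variance at most $C(v+h^2K^J)/n$. Clipping only reduces its error. Hence
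$$\mathbb E(x-\mathbb E\theta)^2\le Cr_1^2.$$

Condition on $x$, and put $v_x=v+(x-\mathbb E\theta)^2$. This is the mean of $(\theta-x)^2=h^2y^2$ for a fresh individual. Since $|\theta-x|\le2$, we have $\|(\theta-x)^2\|_2\le2\sqrt{v_x}$. Let $b_x=h\sqrt{v_x}+(J+1)h^2$.

By Theorem 1, $\hat v$ estimates $v_x$ with bias at most $Cb_x\alpha^J$ and standard deviation at most $Cn^{-1/2}(\sqrt{v_x}+b_xK^{J/2})$. By (5),
$$\mathbb E\big[|\hat v-v_x|\ \big|\ x\big]\le C(r_1\sqrt{v_x}+r_2).$$
Finally, $\mathbb E|v_x-v|\le Cr_1^2$, $\ \mathbb E\sqrt{v_x}\le\sqrt v+Cr_1$, and $r_1^2\le2r_2$. ∎

## C: Proof for the Distribution Estimator

**Proof of Theorem 3.** Let $D\ge1$. We choose the parameters at the end.

*The center.* By (4), each level-0 statistic misses $\theta$ by more than $Chz$ with conditional probability at most $z^{-2}$. The median misses only if $D+1$ of the statistics do, which has probability at most $2^{2D+1}z^{-2D-2}$.

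Integrating this tail bounds the $2D$-th moment of $|\text{median}-\theta|/(Ch)$ by $1+D2^{2D+1}$. Moving to the grid adds at most $h$ to the error. Thus $y=(\theta-x)/h$ satisfies
$$\|y\|_{2D}\le C_1,\tag{6}$$
where $C_1\ge1$ does not depend on $D$.

*The polynomials.* Let $\Lambda=6C_1$. For $f$ that is 1-Lipschitz on $\mathbb R$, put $F_x(y)=(f(x+hy)-f(x))/h$. The function $z\mapsto F_x(\Lambda z)/\Lambda$ is 1-Lipschitz and vanishes at zero.

By Jackson's theorem (Rivlin 1969), it is within $6/D$ on $[-1,1]$ of a polynomial $\Pi$ of degree at most $D$. Then $|\Pi|\le7$ on $[-1,1]$, so the Chebyshev coefficients of $\Pi$ are at most 14 in absolute value. By the three-term recurrence, the absolute coefficients of the $i$-th Chebyshev polynomial sum to at most $3^i$. Those of $\Pi$ therefore sum to at most $21\cdot3^D$.

Define $\sum_dc_d(f,x)y^d=\Lambda\Pi(y/\Lambda)$. Then $\sum_d|c_d|\le21\Lambda3^D$. Treating $|y|\le\Lambda$ and $|y|>\Lambda$ separately gives, for all real $y$,
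$$\Big|F_x(y)-\sum_dc_dy^d\Big|\le\frac{6\Lambda}D+22\Lambda\Big(\frac{3|y|}\Lambda\Big)^D.\tag{7}$$

*The error.* Let $Q_{z,d}=n^{-1}\sum_i\mathbf 1\{x_i=z\}V_{i,d}$ for grid points $z$. Since $f(\theta)=f(x)+hF_x(y)$,
$$\begin{aligned}\hat E(f)-\mathbb Ef(\theta)={}&\Big(\frac1n\sum_if(x_i)-\mathbb Ef(x)\Big)+h\,\mathbb E\Big[\sum_dc_d(f,x)y^d-F_x(y)\Big]\\&+h\,\mathbb E\sum_dc_d(f,x)(V_d-y^d)+h\sum_{z,d}c_d(f,z)(Q_{z,d}-\mathbb EQ_{z,d}).\end{aligned}$$
We bound the expected supremum over $f$ of each term in absolute value.

1. The first supremum is the $\mathsf W_1$ error of an empirical law on $[-1,1]$. Its expectation is at most $n^{-1/2}$.
2. By (6) and (7), the second is at most $28\Lambda h/D$.
3. By Theorem 1 and (6), the third is at most $21\Lambda h\,\alpha^{J/2}(3(C_1+C))^D$. Take $J=J_0D$, where the integer $J_0$ satisfies $3(C_1+C)\alpha^{J_0/2}\le1/2$. The term is then at most $Ch/D$.
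4. The grid has at most $3/h$ points, so Cauchy–Schwarz gives
$$\sum_z\mathbb E|Q_{z,d}-\mathbb EQ_{z,d}|\le\sum_z\sqrt{\frac{\mathbb E[\mathbf 1\{x=z\}V_d^2]}n}\le\sqrt{\frac{3\,\mathbb EV_d^2}{hn}}.$$
By Theorem 1 and (6), $\mathbb EV_d^2\le C^D$. The fourth term is therefore at most $C_2^D\sqrt{h/n}\le h/D+DC_2^{2D}/n$, for some $C_2\ge1$.

By Kantorovich duality and step 4 of the algorithm,
$$\mathsf W_1(\hat\nu,\nu)\le2\sup_f|\hat E(f)-\mathbb Ef(\theta)|+1/n.$$
Thus
$$\mathbb E\,\mathsf W_1(\hat\nu,\nu)\le C\big(n^{-1/2}+h/D+(2C_2^2)^D/n\big).$$

*The parameters.* The algorithm uses at most $(3D+1)(\ell+gk)+gJ\le C_3D\ell$ steps. If $T<C_3$, then $r_3\ge1/C_3$ and any output satisfies the theorem. Otherwise take
$$D=\max\{1,\lfloor c_0m\rfloor\},\qquad\ell=\lfloor T/(C_3D)\rfloor,$$
where $c_0\le1/C_3$ and $c_0\log(2C_2^2)\le1/2$. Then $\ell\ge1$ and $(2C_2^2)^D\le C\sqrt n$. By (1), $h/D\le Cm^{-1}(m/T)^p$. ∎

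## D: Proofs for Returns and Confidence Sets

**Proof of Theorem 4.** Fix $M$. For a bounded function $F$ of $(R_t,S_{t+1})$ and $0\le j\le t$, we claim
$$\big|\mathbb E[\Delta_{t,j}F\mid\mathcal F_{t-\max(j,1)}]\big|\le C\alpha^j\|F\|.\tag{8}$$
For $j\le1$ the left side is at most $2\|F\|$. For $j\ge2$ it compares two processes that both follow $\pi$ from step $t-j+2$ onward, so it is at most $2B\alpha^{j-2}\|F\|$. This proves (8).

Consider a term of (3). By (8) and the Markov property, $\mathbb E[\Delta_{t,l}R_t\mid\mathcal F_s]$ is a function of $S_{s+1}$ bounded by $C\alpha^l$. Applying (8) again at step $s$ gives
$$|\mathbb E[\Delta_{s,j}\Delta_{t,l}R_sR_t]|\le C\alpha^{j+l}.$$
The two windows are disjoint, and each factor $\rho_i$ or $\rho_i-1$ has conditional second moment at most $K$. So the term has norm at most $K^{(j+l)/2}$.

The truncated estimate of $\mathbb E_\pi[R_sR_t]$ thus has bias at most $C(J+1)\alpha^J$ and norm at most $C(J+1)K^{J/2}$. By (8), the same bounds hold for $R_t$ and $R_t^2$. They are preserved by the convex combinations that form $G$ and $G^2$, and by averaging over $M$. Averaging over $n$ individuals and applying (5) bounds the error of both moment estimates. Squaring is 2-Lipschitz on $[0,1]$, which finishes the proof. ∎

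**Proof of Theorem 5.** By Markov's inequality, each group accepts the truth with probability at least $3/4$. By Hoeffding's inequality, more than half do so except with probability $e^{-N/8}\le\delta$.

On that event, every member of $\mathcal C$ shares an accepting group with the truth. For $\nu$ and $\sigma^2(\pi)$, the triangle inequality now bounds the diameter. For $v$, a member $u$ satisfies
$$|u-v|\le C(r_1\sqrt u+r_1\sqrt v+r_2).$$
Using $\sqrt u\le\sqrt v+\sqrt{|u-v|}$ and $r_1^2\le2r_2$, we get $|u-v|\le C(r_1\sqrt v+r_2)$. ∎

## E: Proofs of the Lower Bounds

We use Le Cam's two-point bound. If two populations give data laws within $1/2$ in total variation, then under one of them the expected error is at least a quarter of the distance between their targets. The condition $\chi^2\le1$ suffices.

The actions are $\{0,1\}$ and the state is entirely hidden. Let $\beta(1)=1/K$, $\pi(1)=1$ and $\pi'=\beta$. Put $\theta_0=(1-\iota)/2$. We use two kinds of environment.

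**Anchors.** An anchor with parameter $u\in[0,1/2]$ has one state and Bernoulli rewards with mean $1/2-uA_t$. It has $\theta=\theta_0-u(1-\iota/K)$.

**Counters.** A counter of depth $k\ge1$ with parameter $\xi\in[-1,1]$ has states $\{0,\dots,k+1\}$ and starts at 0. Under action 1, with probability $\alpha$, the state $s$ moves to $\min(s+1,k+1)$. In every other case it moves to 0. Independently of the transition, the reward is Bernoulli with mean $(1+\xi\mathbf 1\{S_t=k\})/2$.

Every step resets the counter with probability at least $1-\alpha$, so Assumption 2 holds with $B=1$. Computing the stationary probability of state $k$ gives
$$\theta=\theta_0+\zeta_k\xi,\qquad2\zeta_k=(1-\alpha)\alpha^k-\iota(1-\alpha/K)(\alpha/K)^k.$$
Fix $k_0\ge1$ with $K^{-k_0}\le(1-\alpha)/2$. For $z\in(0,1]$, let $k(z)$ be the least $k\ge k_0$ with $q^k\le z$. Then
$$cz^p\le\zeta_{k(z)}\le z^p.\tag{9}$$

**Lemma 8.** The density of one counter trajectory with parameter $\xi$, relative to parameter 0, has the form $\sum_{d=0}^T\xi^dL_d$. Here $L_0=1$, and under parameter 0 the $L_d$ are orthogonal and satisfy
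$$\mathbb EL_d^2\le\lambda^d/d!,\qquad\lambda=Tq^k.$$

*Proof.* Under parameter 0, the signs $\epsilon_t=2R_t-1$ are fair, independent, and independent of the actions $\mathbf A$. Let $\mathcal T=\{t:S_t=k\}$. Averaging $\prod_{t\in\mathcal T}(1+\xi\epsilon_t)$ over the hidden states gives the density, with
$$L_d=\sum_{|I|=d}\Pr(I\subseteq\mathcal T\mid\mathbf A)\prod_{t\in I}\epsilon_t.$$
Terms with different $I$ are orthogonal.

Each visit to state $k$ is immediately preceded by $k$ successful increments, and these stretches are disjoint for different visits. So $\Pr(I\subseteq\mathcal T\mid\mathbf A)$ is at most $\alpha^{kd}$, and it vanishes unless $kd$ specified actions all equal 1. Its second moment is therefore at most $q^{kd}$. There are at most $T^d/d!$ sets $I$. ∎

**Proof of Theorem 6(a).** We use three pairs of populations.

*Pair 1.* Mix anchors with $u=1/2$ into counters with $\xi=0$. The proportion of anchors is either $w=v_0/8$ or $w'=w+\sqrt{v_0/n}/8\le v_0/4$.

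For one individual, $\chi^2\le(w'-w)^2/(w(1-w))\le1/(7n)$. So the full samples have $\chi^2\le1$. Both variances are at most $v_0$, and they differ by at least $c\sqrt{v_0/n}$. This is also at least $c/n$.

*Pair 2.* With probability $1/2$ an individual is an anchor with $u=\sqrt{v_0}/2$. Otherwise it is a counter of depth $k(1/(2nT))$. All counters have $\xi=0$ in the first population and $\xi=1$ in the second.

By Lemma 8 and joint convexity of $\chi^2$, the full samples have $\chi^2\le e^{n\lambda}-1\le1$. The variance is $(u(1-\iota/K)+\zeta_k\xi)^2/4$. It is at most $v_0$, because $\zeta_k\le(nT)^{-p}\le\sqrt{v_0}$. By (9), the two variances differ by at least $c\sqrt{v_0}\,(nT)^{-p}$.

*Pair 3.* Everyone is a counter of depth $k(1/(T\sqrt n))$. Either $\xi=0$, or $\xi$ is an independent fair sign for each individual.

The odd terms in Lemma 8 cancel. Hence the full samples have $\chi^2\le(\cosh\lambda)^n-1\le e^{n\lambda^2/2}-1\le1$. The variances are 0 and $\zeta_k^2$, and $c(nT^2)^{-p}\le\zeta_k^2\le v_0$.

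These three pairs prove the first claim. Pairs 1 and 2 with $v_0=1$ are valid for all $n$ and $T$. Their means differ by the same orders as their variances, which proves the second claim. ∎

**Proof of Theorem 6(b).** We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best degree-$D$ approximation of $|x|$ on $[-1,1]$ has error of order $1/D$. They give the following statement. For each even $D\ge2$, there are two symmetric laws on $[-1,1]$ whose first $D$ moments agree and whose values of $\mathbb E|\xi|$ differ by at least an absolute constant times $1/D$.

Let $D$ be the least even integer that is at least $5m$. Let everyone be a counter of depth $k(m/T)$, so that $\lambda\le m$. Draw $\xi$ from one of these two laws.

If $m=T$, the two data laws coincide, by Lemma 8. Otherwise $m=\log(en)$, and the squared $L^2$ distance between the two densities of one trajectory is at most
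$$4\sum_{d>D}\frac{\lambda^d}{d!}\le4^{-D}e^{4m}.$$
The total variation distance between the full samples is then at most
$$\tfrac12\,n\,2^{-D}e^{2m}\le\tfrac12\,2^{-5m}e^{3m}\le\tfrac12.$$

By symmetry, the CVaR is $\theta_0-\zeta_k\mathbb E|\xi|$. When $\iota=1$, the mean harm is $\zeta_k\mathbb E|\xi|/2$. By (9), each of these differs between the populations by at least $cm^{-1}(m/T)^p$.

Pair 1 with $v_0=1$ makes each of them differ by at least $cn^{-1/2}$. CVaR is 2-Lipschitz in $\mathsf W_1$, so the bound for $\nu$ follows. ∎

**Proof of Theorem 6(c).** Let $k$ be the least positive integer with $4knq^k\le1$, and put $T=2k$. Then $k\le C\log(en)$ and $\alpha^k\ge c(n\log(en))^{-p}$.

With probability $1/2$ an individual always receives reward 0. Otherwise it is a counter of depth $k$, with $\xi=0$ in the first population and $\xi=1$ in the second. As in Pair 2, the full samples have $\chi^2\le1$.

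Let $\omega$ be the expected fraction of time that a counter spends in state $k$ under $\pi$. Then $\omega\ge(1-\alpha)\alpha^k/2$. The population variance of $G$ is $\frac12\mathbb V_\xi[G]+\frac14(\mathbb E_\xi G)^2$, where the subscript refers to a counter with parameter $\xi$.

We have $\mathbb E_\xi G=(1+\xi\omega)/2$ and $\mathbb V_0[G]=1/(4T)$. Conditioning on the states gives $\mathbb V_1[G]\ge(1-\omega)/(4T)$. The two population variances therefore differ by at least $\omega/8-\omega/(8T)\ge\omega/16$. ∎

**Proof of Corollary 7.** Take $\iota=0$. Under $\pi$, Assumption 2 gives, for $s<t$,
$$|\mathbb E[(R_s-\theta)(R_t-\theta)\mid M]|\le B\alpha^{t-s-1}.$$
Hence $\mathbb E|G-\theta|\le CT^{-1/2}$. The laws of $G$ and $\theta$, and their CVaRs, therefore differ by at most $CT^{-1/2}$.

Under the condition in (a), with a large enough constant, this difference is at most half of the lower bound in Theorem 6(b). Theorems 3 and 6(b) then give (a).

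In (b), the claim about the variance follows from Theorem 4. For the other claim, let $T=\lceil\varepsilon^{-2}\rceil$. An estimator of the CVaR of $G$ with error $\varepsilon$ estimates the CVaR of $\theta$ with error $C\varepsilon$. Theorem 6(b) then forces $m^{p-1}T^{-p}\le C\varepsilon$. Thus
$$\log(en)\ge m\ge c\,\varepsilon^{-(1-2p)/(1-p)}=c\,\varepsilon^{-\kappa/(1+\kappa)},$$
which gives the claim for small $\varepsilon$. ∎
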